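# A short proof that one random projection decides Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Cuesta-Albertos, del Barrio, Fraiman and Matrán states that a random element of a separable Hilbert space is Gaussian as soon as its Gaussian directions have positive measure under a dissipative distribution. A short, self-contained proof is given. Fubini's theorem provides a line, parallel to a prescribed vector, which contains infinitely many Gaussian directions. The moments in the prescribed direction are then read off from the top coefficients of polynomials in one variable.

No Cramér-Wold theorem and no multivariate moment problem is involved. The same argument shows that dissipative distributions are probability determining.

*Key words:* Random projections, Gaussian distributions, dissipative distributions, moments, Hilbert spaces.

## 1 Introduction

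Random projections turn questions about functional data into questions about real random variables. For instance, Gaussianity of a stochastic process can be tested by drawing one direction at random and applying a univariate test to the projected data (see [4] and [6]).

The justification is the following result, which is Theorem 3.6 in [4]. It involves *dissipative* distributions, whose definition is recalled in Section 2.

**Theorem 1.1 (Cuesta-Albertos, del Barrio, Fraiman and Matrán)** *Let $Y$ be a random element of a separable Hilbert space $\mathbb H$, and put*

$$A:=\{h\in\mathbb H:\ \langle Y,h\rangle \text{ is Gaussian}\}. \tag{1}$$

*If $\mu(A)>0$ for some dissipative distribution $\mu$, then $Y$ is Gaussian.*

The proof in [4] identifies multivariate laws. It finds an $n$-dimensional section of $A$ with positive volume, and uses the fact that $A$ is a cone to obtain positive volume in an $(n+1)$-dimensional subspace. There it applies a result on elliptical families, derived from one on affine invariant families. The latter compares the unknown law with a member of the family having the same mean and covariance, by means of the sharp Cramér-Wold theorem of [5].

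The finite-dimensional statement also appears in [10]. The most recent derivation of it that we know of is in [3] (Proposition 1 and Remark 5). It again uses a comparison law, together with the nullity of zero sets of polynomials in several variables and Petersen's theorem on the multivariate moment problem.

Our purpose is to show that all these multivariate steps can be omitted, because the directions can be treated one at a time. To prove that a vector $v$ belongs to $A$, it is enough to find *one line parallel to $v$ with infinitely many points in $A$*. For a dense set of vectors $v$, Fubini's theorem supplies such a line. No preliminary study of the integrability of $Y$ is needed, since two points of the line provide all the moments involved.

The ingredients have a history. Treating moments of projections as polynomials in the direction is a classical device (see [7] and [5]). Our Proposition 3.1 is a weak form of the characterization of the bivariate normal law by Hamedani and Tata [8], which was extended to $\mathbb R^d$ in [9] by analytic continuation along lines. We prove it directly. The disintegration in Lemma 2.2 is the one used in [4] and [5]. Testing negligibility along lines is familiar from Aronszajn's work [1], and a related slicing argument for zero sets of analytic functions can be found in [2]. The contribution of this note is the reduction of Theorem 1.1 to a single line.

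Section 2 produces the line and Section 3 completes the proof of Theorem 1.1. In Section 4, which is not needed for that proof, the same method gives Theorem 2.5 in [4], on the determination of a single distribution.

Throughout, $\mathbb H$ is a real separable Hilbert space, and random elements (r.e.'s) are defined on a probability space $(\Omega,\mathcal A,\nu)$. Given an orthonormal basis $\{v_n\}$, we write $V_n=\operatorname{span}\{v_1,\dots,v_n\}$ and $V=\bigcup_n V_n$, so that $V$ is dense in $\mathbb H$. Lebesgue measure on $V_n$ is $\ell_n$, and $x_W$ is the orthogonal projection of $x$ on a subspace $W$. As usual, constants count as Gaussian variables, and $Y$ is called Gaussian when $A=\mathbb H$.

We denote by $c_k$ the $k$-th moment of the standard normal law, so $c_k=0$ for odd $k$. We use two textbook facts about *real* random variables, whose short proofs are recalled in the Appendix.

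- **(G1)** A centered variable $Z$ with finite moments of all orders is Gaussian if and only if $EZ^k=c_k\,(EZ^2)^{k/2}$ for every $k\ge1$.
- **(G2)** A limit in distribution of Gaussian variables is Gaussian.

By (G2), the set $A$ is closed, and in particular it is a Borel set.

## 2 Dissipative distributions

We first recall the hypothesis on the random direction, as introduced in [4].

**Definition 2.1** *The law $\mu$ of an $\mathbb H$-valued r.e. $U$ is dissipative if there is an orthonormal basis $\{v_n\}$ such that, for every $n\ge2$,*

*(a) $U_{V_n^\perp}\neq0$ almost surely;*

*(b) the conditional law of $U_{V_n}$ given $U_{V_n^\perp}$ is absolutely continuous with respect to $\ell_n$.*

From now on, $V_n$ and $V$ refer to this basis. Only (b) will be used, and only in the next lemma.

**Lemma 2.2** *Let $\mu$ be dissipative and let $F\subset\mathbb H$ be a Borel set with $\mu(F)>0$. For every $v\in V$ there exists $h\in\mathbb H$ such that $h+tv\in F$ for infinitely many $t\in\mathbb R$.*

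PROOF.- The case $v=0$ is trivial, so let $0\ne v\in V_n$ with $n\geq 2$. For $z\in V_n^\perp$ put $F^z=\{x\in V_n: x+z\in F\}$. If $\lambda$ is the law of $U_{V_n^\perp}$ and $\kappa_z$ is the conditional law of $U_{V_n}$ given $U_{V_n^\perp}=z$, then

$$0<\mu(F)=\int\kappa_z(F^z)\,\lambda(dz).$$

By (b), $\ell_n(F^z)>0$ for some $z$. Apply Fubini's theorem in $V_n$, with the first coordinate axis along $v$. It shows that some line $x+\mathbb Rv$ meets $F^z$ in a set of positive length, hence in an infinite set. Take $h=x+z$. $\square$

## 3 Determination of the Gaussian family

We now examine what happens along one line. Nothing is assumed about the joint law of the two variables below.

**Proposition 3.1** *Let $X$ and $Z$ be real random variables. If $X+tZ$ is Gaussian for infinitely many $t\in\mathbb R$, then $Z$ is Gaussian.*

PROOF.- Two such values of $t$ express $X$ and $Z$ as linear combinations of two Gaussian variables. Hence both have finite moments of all orders and, subtracting their means, we may suppose that they are centered. For $k\geq1$ consider

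$$p_k(t):=E(X+tZ)^k-c_k\left[E(X+tZ)^2\right]^{k/2}. \tag{2}$$

This is a polynomial in $t$, because $c_k=0$ when $k$ is odd. It vanishes whenever $X+tZ$ is Gaussian, so it has infinitely many roots and all its coefficients are zero. The coefficient of $t^k$ is

$$EZ^k-c_k\,(EZ^2)^{k/2}.$$

Thus $Z$ is Gaussian by (G1). $\square$

PROOF OF THEOREM 1.1.- Let $v\in V$. By Lemma 2.2 with $F=A$, there exists $h$ such that $\langle Y,h\rangle+t\langle Y,v\rangle$ is Gaussian for infinitely many $t$. By Proposition 3.1, $v\in A$. Thus the closed set $A$ contains the dense set $V$, and $A=\mathbb H$. $\square$

No moment or non-degeneracy assumption has been placed on $Y$. The proof also covers $\mathbb H=\mathbb R^d$ with $\mu$ absolutely continuous. In that case $V=\mathbb H$, and Lemma 2.2 reduces to Fubini's theorem.

The polynomial (2) also gives a description of $A$ in which no measure appears.

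**Corollary 3.2** *If $\langle Y,v\rangle$ is not Gaussian, there is an integer $k$ such that every line parallel to $v$ contains at most $k$ points of $A$.*

PROOF.- If no such line contains two points of $A$, take $k=1$. Otherwise $\langle Y,v\rangle$ has finite moments of all orders, and its centered version $Z$ violates the identity in (G1) for some $k$. Let $h+\mathbb Rv$ be any line with at least two points in $A$, and let $X$ be the centered version of $\langle Y,h\rangle$. Then (2) is well defined, has degree exactly $k$, and vanishes whenever $h+tv\in A$. $\square$

The examples in Corollary 2.3 of [9] show that $k$ cannot be chosen independently of $Y$, even in the plane.

## 4 Determination of a single distribution

In this section we apply Lemma 2.2 to the comparison of two Borel probabilities, $P$ and $Q$, on $\mathbb H$. Let $f_h(x)=\langle x,h\rangle$, let $P_h$ be the law of $f_h$ under $P$, and write $P(f)$ for $\int f\,dP$. The set

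$$\mathbb E(P,Q):=\{h\in\mathbb H: P_h=Q_h\}$$

is closed, because $P_h$ and $Q_h$ are weakly continuous functions of $h$.

We say that $P$ is *determined by its moments* if all the moments $P(f_h^k)$, with $h\in\mathbb H$ and $k\ge1$, are finite, and no other Borel probability has the same ones. By polarization, these numbers carry the same information as the mixed moments. The next result is Theorem 2.5 in [4].

**Theorem 4.1** *Let $\mu$ be dissipative and let $P$ be determined by its moments. If $\mu[\mathbb E(P,Q)]>0$, then $P=Q$.*

PROOF.- Let $v\in V$. By Lemma 2.2, there exists $h$ such that $h+tv\in\mathbb E(P,Q)$ for infinitely many $t$. Two of these values show that $f_h$ and $f_v$ have finite moments of all orders under $Q$. For each $k$, the polynomial

$$t\longmapsto P\big((f_h+tf_v)^k\big)-Q\big((f_h+tf_v)^k\big)$$

has infinitely many roots, so its coefficient of $t^k$ is zero. Therefore

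$$P(f_v^k)=Q(f_v^k),\qquad v\in V,\ k\ge1. \tag{3}$$

Now fix $w\in\mathbb H$ and $k\geq1$, and put $w_n=w_{V_n}$. The linear map $g\mapsto f_g$ from $\mathbb H$ to $L^{2k}(P)$ has closed graph, since convergence in $L^{2k}(P)$ implies almost sure convergence along a subsequence. Hence it is continuous, and $f_{w_n}\to f_w$ in $L^{2k}(P)$.

By (3), applied to $w_n-w_m$ with exponent $2k$, the sequence $\{f_{w_n}\}$ is also Cauchy in $L^{2k}(Q)$. Its limit there must be its pointwise limit $f_w$. Taking $v=w_n$ in (3) and letting $n\to\infty$, we obtain $P(f_w^k)=Q(f_w^k)$. Thus $P$ and $Q$ have the same moments, and $P=Q$. $\square$

## 5 Appendix: Two facts on univariate Gaussian laws

Both arguments are standard. Here $N$ denotes a standard normal variable.

PROOF OF (G1).- Necessity follows by scaling. Conversely, assume that $EZ^k=c_k\sigma^k$ for all $k$, where $\sigma=(EZ^2)^{1/2}$. By monotone convergence, $E\cosh(sZ)=E\cosh(s\sigma N)<\infty$ for every real $s$. Hence $e^{|sZ|}$ is integrable, and the exponential series may be integrated term by term. This gives $Ee^{isZ}=Ee^{is\sigma N}$, so $Z$ has the law of $\sigma N$. $\square$

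PROOF OF (G2).- Let $Z_j$ have the law of $m_j+\sigma_jN$, with $\sigma_j\geq 0$, and suppose that $Z_j\to Z$ in distribution. Since

$$\nu\{|Z_j|\ge|m_j|+\sigma_j\}\ge\nu\{N\ge1\}>0,$$

tightness forces the sequence $(m_j,\sigma_j)$ to be bounded. If $(m,\sigma)$ is the limit of a subsequence, then $Z$ has the law of $m+\sigma N$. $\square$
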